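# Pathwise Regret of Parallel Rollout in the Online Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract* -- The parallel rollout method of Chang, Givan, and Chong is meant for problems in which different base policies are best on different system paths, yet its known guarantees compare only expected values. We ask whether it keeps up with the base policy that turns out to be best on the realized path. The answer depends on the sampling horizon. Consider $m\ge2$ base policies, rewards in $[0,1]$, exogenous traffic with a known law, and a system in which starting from the wrong state costs at most $D\ge1$ in expectation. With exact evaluation and a geometric sampling horizon of mean $h$, the expected regret over $T$ steps against the best base policy in hindsight is $O(h\ln m+DT/h)$. This expression is the exact worst case, with leading constant one, as $m,D\to\infty$ and the expression is $o(T)$. Tuning $h$ gives $O(\sqrt{DT\ln m})$, the best rate available to any controller, although parallel rollout keeps no record of past rewards. With the full horizon, or a fixed receding horizon of any length at least four, the regret can be linear in $T$. We also prove a pathwise form of policy improvement for every countable-state MDP with bounded rewards. Our hypothesis holds, for arbitrary traffic, in buffer management with threshold policies and in multiclass scheduling with priority rules.**

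## I. Introduction

The rollout algorithm of Bertsekas and Castanon (1999) controls a Markov decision process (MDP) by simulating a heuristic base policy after each candidate action. Chang, Givan, and Chong (2004) extended it to a set $\Pi$ of base policies. Their *parallel rollout* scores each possible next state by the best of the base policies' values there. They motivate it by problems in which each base policy suits a different set of system paths, and they describe it as adapting to those paths.

What they prove is different. If $G^\pi$ is the reward that $\pi$ collects on a path, parallel rollout earns at least $\max_\pi E\,G^\pi$. A controller that adapts to the path should earn nearly $E\max_\pi G^\pi$. The two benchmarks can differ by a constant fraction of the total reward, precisely when different policies suit different paths. We ask whether parallel rollout approaches the second benchmark, and call its shortfall the *regret*.

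There is reason to doubt that it does. The usual way to compete with the best policy in hindsight is to record each policy's past rewards and randomize among the leaders. Parallel rollout does neither, since it only looks ahead. Indeed, we show that both the full-horizon form and the fixed receding-horizon form of the method can have regret linear in the running time $T$.

A geometric sampling horizon changes the answer. Suppose that rewards lie in $[0,1]$, that the traffic is exogenous with a known law, and that a wrong state costs at most $D$ in the sense of Section II. With $m$ base policies, exact evaluation, and mean horizon $h$, we prove the bound

$$4h\ln(2m)+(D+1)T/h ,$$

and show that both terms are necessary. The sampling horizon thus plays the part of an inverse learning rate. A horizon that is too long harms worst-case regret even when simulation is free, and the best horizon gives the minimax rate. The bound extends to sequences of base policies chosen in hindsight, to sampling error, and to an incorrect traffic model. A companion inequality shows that, with high probability, the controller also gains from every stretch in which the model predicts that the eventual winner will fall behind.

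The earlier analyses of rollout that we know concern expectations. They include the average-reward results of Chang and Marcus (2003), which assume ergodicity, and the related improvement theorems of Barreto *et al.* (2017) and Cheng *et al.* (2020). Zhang *et al.* (2025) compare receding-horizon dynamic programming with the optimal expected reward under a mixing condition.

Regret of order $\sqrt{T\ln m}$ in systems with state is known for learners built on past rewards. See Geulen *et al.* (2010), Altschuler and Talwar (2018), and Emek *et al.* (2020), and the recent control results of Xu (2026) and Nakamura *et al.* (2026). These learners work for every input sequence, whereas our bounds depend on the accuracy of a model. They do not, however, guarantee improvement on every base policy from every state. One could add such a learner to $\Pi$, but our point is that parallel rollout has the optimal rate without it. The closest idea is the minimax duality of Abernethy *et al.* (2009). It implies that, in problems without state, acting greedily on a known model attains the minimax regret. With state, the same reasoning applies to the exactly optimal policy, which is what rollout is designed to avoid computing.

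Section II defines the model. Section III proves the upper bounds, and Section IV applies them to the two queueing problems of Chang *et al.* Section V states the lower bounds, whose proofs are in the appendices. Section VI concludes.

## II. Markov Decision Processes and Regret

The system evolves by $x_{t+1}=f(x_t,u_t,w_t)$ on a countable state space. The action $u_t$ lies in a finite set $U(x_t)$, the disturbances $w_t$ are independent and identically distributed, and the reward is $r(x_t,u_t,w_t)\in[0,1]$. Partially observable problems enter through their information states. Let $\Pi$ be a set of $m$ stationary base policies, and let $V_n^\pi(x)$ be the expected reward of $\pi$ over $n$ steps from $x$.

We run the controller and every base policy from the same initial state on the same disturbances. Write $x_t,r_t$ for the controller's state and reward, and $y_t^\pi,r_t^\pi$ for those of $\pi$. Put

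$$G_T=\sum_{t<T}r_t,\qquad G_T^\pi=\sum_{t<T}r_t^\pi,\qquad \mathrm{Reg}_T=E\Big[\max_{\pi\in\Pi}G_T^\pi-G_T\Big].$$

A system is *traffic-driven* if its state has the form $x=(b,z)$ with the following properties. The disturbance affects $f$ and $r$ only through an arrival symbol $a_t$, which takes finitely many values and is a function of $(z_t,w_t)$. The next traffic state $z_{t+1}$ is a function of $(z_t,a_t)$. Actions therefore affect only $b$, which may be thought of as a buffer. Since $z_t$ may contain the whole arrival history, every traffic law is allowed.

No controller can have small regret in general if an early choice is irreversible. We exclude this with a one-sided condition, similar to the chasing condition of Emek *et al.* (2020).

**Definition 1:** A traffic-driven system has *recovery constant* $D$ if, for every $\pi\in\Pi$ and all states $x,y$ with the same traffic component, some $u\in U(x)$ satisfies

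$$E\big[r(x,u,w)+V^\pi_{n-1}(f(x,u,w))\big]\ \ge\ V_n^\pi(y)-D\qquad\text{for all }n\ge1. \tag{1}$$

## III. Parallel Rollout with a Geometric Horizon

### *A. The Controller*

Fix $h\ge2$ and put $\gamma=1-1/h$. Let the length $L$ of a simulation be independent of everything else, with $P(L>s)=\gamma^s$ for $s\ge0$. Its mean is $h$, and $V^\pi(x)=E\,V_L^\pi(x)$ is the $\gamma$-discounted value of $\pi$. Define

$$Q(x,u)=E\Big[r(x,u,w)+\gamma\max_{\pi\in\Pi}V^\pi(f(x,u,w))\Big],\qquad \chi(x)=\max_{u\in U(x)}Q(x,u).$$

*Geometric parallel rollout* takes an action that attains $\chi(x)$. This is the discounted form in Appendix B of Chang *et al.* (2004), where it is shown to improve the discounted value of every base policy at every state. For us the discount is internal to the controller, and performance is always undiscounted.

Let $\mathcal F_t$ be generated by the disturbances and the simulation randomness used before time $t$. For $0\le\delta\le1$, we call the controller *$\delta$-accurate* if

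$$E[Q(x_t,u_t)\mid\mathcal F_t]\ge\chi(x_t)-\delta\quad\text{for all }t .$$

Exact evaluation gives $\delta=0$.

Taking $u=\pi(x)$ shows that $0\le V^\pi\le\chi\le h$. Hence a $\delta$-accurate controller satisfies

$$E[r_t+\gamma\chi(x_{t+1})\mid\mathcal F_t]\ge\chi(x_t)-\delta. \tag{2}$$

If the recovery constant is $D$, then averaging (1) over $n=L$ gives

$$V^\pi(y)\le\chi(x)+D\quad\text{whenever $x$ and $y$ share their traffic component.} \tag{3}$$

### *B. Policy Improvement Along a Path*

Fix $\pi$ and put

$$\rho_t=r_t^\pi-r_t,\qquad \Delta_t=\Delta^\pi_t=V^\pi(y_t^\pi)-\chi(x_t)\in[-h,h].$$

Thus $\Delta_t$ is the amount by which the forecast for $\pi$ exceeds the controller's own. Subtracting (2) from the Bellman equation of $\pi$ gives

$$E[\rho_t+\gamma\Delta_{t+1}\mid\mathcal F_t]\le\Delta_t+\delta. \tag{4}$$

Summing (4) bounds $G_T^\pi-G_T$ by $h^{-1}\sum_t\Delta_t+\delta T$, a boundary term of order $h$, and a martingale. The martingale's increments can have size $h$. Azuma's inequality would therefore contribute $h\sqrt T$, and lead to a regret bound of order $T^{3/4}$.

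We avoid this loss by charging the fluctuations to the forecast gap itself. The method is a discounted, signed variant of the argument behind the lemma of Khasminskii (1959), which turns bounds on conditional expectations into exponential moments. The product form is familiar from Cesa-Bianchi *et al.* (2007).

**Lemma:** *Suppose (4) holds at time $t$. Let $\eta>0$, let $c$ be real, and let $p_t$ be bounded and $\mathcal F_{t+1}$-measurable. Put*

$$\xi_t=\rho_t-\delta-\Delta_{t+1}/h-p_t,\qquad Y_s=1+\eta(\Delta_s-c).$$

*If $p_t\ge\eta\,\xi_t(\Delta_{t+1}-c)$, then $E[(1+\eta\xi_t)Y_{t+1}\mid\mathcal F_t]\le Y_t$.*

**Proof:** Expanding the product gives

$$(1+\eta\xi_t)Y_{t+1}=1+\eta\big(\rho_t-\delta+\gamma\Delta_{t+1}-c\big)-\eta\big(p_t-\eta\xi_t(\Delta_{t+1}-c)\big).$$

Drop the last term, which is nonpositive, and apply (4). **Q.E.D.**

Our first theorem needs neither exogenous traffic nor a recovery constant.

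**Theorem 1:** *Consider any MDP of Section II, a $\delta$-accurate controller, and $0<\beta<1$. With probability at least $1-\beta$, simultaneously for all $T$ and all $\pi\in\Pi$,*

$$G_T^\pi-G_T\ \le\ \frac1h\sum_{t=1}^{T}\Big(\Delta^\pi_t+\tfrac12|\Delta^\pi_t|\Big)+\Big(\delta+\frac4h\Big)T+4h\ln\frac{2m}{\beta}. \tag{5}$$

**Proof:** Fix $\pi$, and take $c=0$, $\eta=1/(4h)$, and $p_t=|\Delta_{t+1}|/(2h)$. If $\Delta_{t+1}>0$, then $\xi_t\le\rho_t\le1$. If $\Delta_{t+1}<0$, then $\xi_t\ge\rho_t-\delta\ge-2$. In both cases $\xi_t\Delta_{t+1}\le2|\Delta_{t+1}|$, so the lemma applies.

We have $|\xi_t|\le7/2$, so $|\eta\xi_t|<1/2$. Also $Y_t\in[3/4,5/4]$. Hence $Y_T\prod_{t<T}(1+\eta\xi_t)$ is a positive supermartingale. By the maximal inequality for such processes, with probability at least $1-\beta/m$,

$$\sum_{t<T}\ln(1+\eta\xi_t)\le\ln\frac{5m}{3\beta}\qquad\text{for all }T.$$

Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, this implies

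$$\sum_{t<T}\xi_t\le4h\ln\frac{2m}\beta+\frac{49}{16}\,\frac Th .$$

Substitute the definition of $\xi_t$ and take a union bound over $\pi$. **Q.E.D.**

With a recovery constant, (5) can be expressed through the base policies alone. Define

$$A_t^\pi=\max_{\pi'\in\Pi}V^{\pi'}(y_t^{\pi'})-V^\pi(y_t^\pi)\ge0,$$

the amount by which $\pi$ is predicted at time $t$ to trail the leading base policy.

**Corollary 1:** *If, in addition, the system is traffic-driven with recovery constant $D$, then with probability at least $1-\beta$, for all $T$ and $\pi$,*

$$G_T\ \ge\ G_T^\pi+\frac1{2h}\sum_{t=1}^TA_t^\pi-\Big(\delta+\frac{3D+8}{2h}\Big)T-4h\ln\frac{2m}{\beta}.$$

**Proof:** By (3), $\Delta_t^\pi\le D-A_t^\pi$. The function $s\mapsto s+|s|/2$ has slope at least $1/2$, so its value at $\Delta_t^\pi$ is at most $3D/2-A_t^\pi/2$. Apply (5). **Q.E.D.**

In particular, the corollary applies to the policy that wins in hindsight. Up to the stated error, the controller matches that policy and also collects half of the advantage, $A_t^\pi/h$ per step, that the model predicted for its rivals.

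### *C. Regret*

We next sharpen the constants and enlarge the benchmark. A *schedule* is a sequence $\sigma=(\sigma_0,\dots,\sigma_{T-1})$ of base policies. It controls its own copy of the system by applying $\sigma_t$ at time $t$, and earns $G_T^\sigma$. A *switch* is a time at which $\sigma_t\ne\sigma_{t-1}$.

We also allow the model to be wrong. Let $P$ be the law of $(a_0,\dots,a_{T-1})$ under the controller's model. Let $P'$ be the actual law, and let $E'$ denote expectation under it. Values, accuracy, and the recovery constant all refer to the model.

**Theorem 2:** *Consider a traffic-driven system with recovery constant $D$ and a $\delta$-accurate controller. Let $\Sigma$ be a nonempty set of schedules with at most $k$ switches each. Put*

$$\alpha=D/h+\delta,\qquad I=\ln|\Sigma|+\mathrm{KL}(P'\|P).$$

*For every $0<\kappa<1$,*

$$E'\Big[\max_{\sigma\in\Sigma}G_T^\sigma-G_T\Big]\le\alpha T+(1+\alpha)\left[\frac{(1-\kappa)T}{h}+\frac{h\big(I+(k+1)\ln(1/\kappa)\big)}{1-\kappa}\right]. \tag{6}$$

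*The left side is also at most*

$$4h\big(I+(k+1)\ln2\big)+(D+1)T/h+\delta T. \tag{7}$$

**Proof:** We first work under $P$. Fix $\sigma$, let $y_t$ be its state, and let $\rho_t$ be its reward minus the controller's. Put

$$\eta=\frac{1-\kappa}{h(1+\alpha)},\qquad Y_t(\pi)=1-\eta\big(D+\chi(x_t)-V^\pi(y_t)\big).$$

By (3), the expression in parentheses is nonnegative. It is at most $D+h\le h(1+\alpha)$. Hence $\kappa\le Y_t(\pi)\le1$ for every $\pi$.

At time $t$, inequality (4) holds with $\Delta_s=V^{\sigma_t}(y_s)-\chi(x_s)$ for $s=t,t+1$. Take $c=D$ and $p_t=(D-\Delta_{t+1})/h$, so that $\xi_t=\rho_t-\alpha$. Then $|\eta\xi_t|\le1/h\le1/2$. Since $D-\Delta_{t+1}\ge0$, the hypothesis of the lemma holds, and

$$E[(1+\eta\xi_t)Y_{t+1}(\sigma_t)\mid\mathcal F_t]\le Y_t(\sigma_t).$$

Replacing $Y_{t+1}(\sigma_t)$ by $Y_{t+1}(\sigma_{t+1})$ costs a factor of at most $1/\kappa$, and only at a switch. Removing the final $Y_T$ costs one more such factor. Thus $E\prod_{t<T}(1+\eta\xi_t)\le\kappa^{-(k+1)}$.

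Now use $\ln(1+s)\ge s-s^2$ and sum over $\sigma\in\Sigma$. The random variable

$$X=\eta\Big(\max_{\sigma\in\Sigma}G_T^\sigma-G_T-\alpha T\Big)-\eta^2(1+\alpha)^2T$$

satisfies $Ee^X\le|\Sigma|\kappa^{-(k+1)}$. It is a function of the arrivals and of the controller's independent simulation randomness. The Donsker–Varadhan inequality $E'X\le\mathrm{KL}(P'\|P)+\ln Ee^X$ therefore gives (6).

If $\alpha\le1$, taking $\kappa=1/2$ gives (7). If $\alpha>1$, then (7) exceeds the trivial bound $T$. **Q.E.D.**

**Corollary 2:** *Suppose the recovery constant is $D$, the model is correct, and evaluation is exact. With $h=\max\{2,\tfrac12\sqrt{(D+1)T/\ln(2m)}\}$,*

$$\mathrm{Reg}_T\le4\sqrt{(D+1)\,T\ln(2m)}.$$

**Proof:** Apply (7) to the $m$ constant schedules. If the second entry in the maximum is below $2$, the claimed bound exceeds $T$. **Q.E.D.**

This gives a precise form to the motivating claim of Chang *et al.* If on every path some base policy comes within $\varepsilon T$ of the offline optimum, then the controller comes within $\varepsilon T+4\sqrt{(D+1)T\ln(2m)}$ of it in expectation.

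Two other cases of (7) are useful.

- There are at most $m^{k+1}T^k$ schedules with at most $k$ switches. With a correct model, regret against the best of them in hindsight is at most $4h(k+1)\ln(2mT)+(D+1)T/h+\delta T$.
- Suppose the true traffic law is one of $\ell$ known candidates, and the controller uses their uniform mixture. Then $\mathrm{KL}(P'\|P)\le\ln\ell$, so $m$ is replaced by $m\ell$ in Corollary 2.

The proofs use only (2), (3), and the range of $\chi$. They therefore also cover the policy switching rule of Chang *et al.*, with $\max_\pi V^\pi$ in place of $\chi$, whenever (1) holds with $u=\pi(x)$.

### *D. Sampling*

The required accuracy can be reached with a sample size independent of the number of states. For each action, draw $M_s$ first-step disturbances. From each resulting state, simulate every base policy on $M_s$ traces of independent geometric length. Estimate each $V^\pi$ by its average over traces, and only then maximize over $\pi$. Averaging over the first-step samples gives an estimate $\hat Q$.

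The total reward on a trace is unbiased for $V^\pi$ and has second moment at most $EL^2\le2h^2$. Hence

$$E|\hat Q(x,u)-Q(x,u)|\le\frac{h}{2\sqrt{M_s}}+h\sqrt{\frac{2m}{M_s}}\le2h\sqrt{\frac m{M_s}}.$$

With at most $C$ actions, maximizing $\hat Q$ loses at most $4Ch\sqrt{m/M_s}$ in expectation. Thus $M_s\ge16C^2mh^4$ gives $\delta\le1/h$, which preserves the rate. We have not tried to optimize this count.

## IV. Example Problems

Both problems of Chang *et al.* are traffic-driven, with $z$ the information state of the hidden Markov arrival model. We show that their recovery constants do not depend on that model.

### *A. Buffer Management*

A buffer holds at most $N$ packets. When $l\ge1$ packets are present, the controller keeps $q\in\{1,\dots,\min(l,N)\}$ of them, earns $1-\lambda q$, and serves one. When $l=0$, it has $q=0$ and earns nothing. We assume $0<\lambda\le1$. The *buffer-$k$* policy, for $1\le k\le N$, keeps $\min(l,k)$ packets. An affine map with slope $1/\max(1,\lambda N)$ sends the rewards into $[0,1]$ and does not enlarge reward differences.

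**Proposition 1:** *For every traffic law and every set of buffer-$k$ policies, the recovery constant is at most $N$.*

**Proof:** Fix $k$, and let $x$ and $y$ hold $l$ and $l'$ packets. The policy keeps $q_0'=\min(l',k)$ packets at $y$. At $x$, keep $q_0=\min(l,\max(q_0',1))$. Afterwards use buffer-$k$ in both copies, on the same arrivals.

If $q'_0=0$, the first copy earns at least as much in the first step, and the copies then coincide. Otherwise $0\le q_0'-q_0\le N$. Both copies follow the update

$$q\mapsto\min\{k,\max(q-1,0)+a\},$$

where $a$ is the number of arrivals. This map is monotone and nonexpansive, so $q_t'-q_t$ is nonnegative and nonincreasing. The difference falls by at least one after each step with $q_t=0<q_t'$, so there are at most $N$ such steps. In each of them the second copy gains at most $1$ on the first, and in every other step it gains nothing. This proves (1) on every path. **Q.E.D.**

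With all $N$ thresholds as base policies, Corollary 2 gives regret at most $4\max(1,\lambda N)\sqrt{(N+1)T\ln(2N)}$ in the original units. No stationarity or mixing of the traffic is needed.

### *B. Multiclass Scheduling*

There are $M$ classes with weights in $(0,1]$. At most one task of each class arrives per step, and each task stays live for $d$ steps. The controller names a class and earns its weight by serving its oldest live task, if there is one.

A *list rule* serves the first task present on a list that depends only on the traffic state and orders each listed class from oldest to newest. Static priority and earliest deadline first are list rules. Any other policy, including the current minloss policy used by Chang *et al.*, can be represented as one. To do so, store that policy's own buffer in $z$, and list the class that it would serve there. This representation earns the same rewards from the initial state.

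**Proposition 2:** *For every traffic law and every set of list rules, the recovery constant is at most $Md$.*

**Proof:** Run a list rule from two buffers that differ by one extra task. They make the same service decision until the extra task expires or is served from the larger buffer. If it expires, the buffers coincide. If it is served, the smaller buffer either serves nothing, after which the buffers coincide, or serves another task, which becomes the new extra task.

The reward differences therefore telescope, and over any horizon their sum lies in $[-1,1]$. Any two buffers are connected by at most $Md$ insertions and deletions. Hence (1) holds with $u=\pi(x)$. **Q.E.D.**

## V. Lower Bounds

Throughout this section the model is correct, evaluation is exact, $m\ge2$, and $D\ge1$ is an integer. Let $W(T,m,D,h)$ be the supremum of the regret of geometric parallel rollout over traffic-driven systems with $m$ base policies and recovery constant $D$.

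**Theorem 3:** *For $T,h\ge16$, the quantity $W(T,m,D,h)$ is within absolute constant factors of*

$$\min\{T,\ h\ln m+DT/h\}.$$

*If $m,D\to\infty$ and $h\ln m+DT/h=o(T)$, then*

$$W(T,m,D,h)=(1+o(1))\,(h\ln m+DT/h).$$

Thus, when $m,D\to\infty$ and $D\ln m=o(T)$, the horizon $h=\sqrt{DT/\ln m}$ has worst-case regret $(2+o(1))\sqrt{DT\ln m}$.

No other controller has a better rate. The corresponding fact for experts with switching costs is known (Geulen *et al.*, 2010; Altschuler and Talwar, 2018). We include a proof for our class of systems.

**Theorem 4:** *For $T\ge2D$, there is a traffic-driven system with at most $m$ base policies and recovery constant $D$ in which every controller has*

$$\mathrm{Reg}_T\ge\tfrac1{12}\min\Big\{T,\sqrt{DT\lfloor\log_2m\rfloor}\Big\}.$$

Finally, the other forms of parallel rollout described by Chang *et al.* do not have this property.

**Theorem 5:** *Let $T$ be even. For each rule below, there is a traffic-driven system with two base policies and recovery constant $1$ in which $\mathrm{Reg}_T\ge T/24-1$.*

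*(a) The nonstationary rule of their Theorem 1, which simulates to time $T$.*

*(b) The receding-horizon rule with any prescribed sampling horizon $H_s\ge4$.*

*(c) The rule that maximizes over base policies on each trace before averaging, as in their Figure 1, even with a geometric horizon.*

In (a), uncertain rewards in the distant future determine the leader and hide a present advantage. In (b), rewards entering and leaving the window select the wrong leader. Time inconsistency of fixed windows is a known phenomenon (Lattimore and Hutter, 2011). Part (c) is an instance of hindsight bias (see Sinclair *et al.*, 2023), and shows that the order of operations in Section III.D matters.

## VI. Conclusion

In traffic-driven systems with bounded recovery cost, parallel rollout does adapt to the realized path when its sampling horizon is geometric and suitably tuned. One stationary controller then improves the discounted value of every base policy at every state, and attains the minimax regret rate against the best of them in hindsight. The horizon balances the cost $DT/h$ of short-sightedness against the cost $h\ln m$ of relying on distant forecasts.

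Two questions remain open. We do not know the least amount of simulation that preserves the rate. We also do not know whether a stationary rule that simulates only the base policies can attain the rate on all time scales at once.

## APPENDIX A: Worst-Case Regret for a Given Horizon

Most of our examples are *setup systems* with some integer delay $D'$. An action names a station, and station $i$ has a payoff $c_t(i)\in[0,1]$ determined by the traffic state. The reward is $c_t(u_t)$ if $u_t=u_{t-1}=\dots=u_{t-D'}$, and zero otherwise. The controlled state consists of the last $D'$ actions, which initially all name station $0$. Base policy $\pi_i$ always names station $i$. Its rewards from two states with the same traffic component differ only during the first $D'$ steps, so the recovery constant is at most $D'$.

**Proof of Theorem 3:** The upper bound up to constants follows from (7) and $\mathrm{Reg}_T\le T$. For the asymptotic upper bound, take $\kappa=1/\ln m$ in (6). Here $\alpha=D/h\to0$ and $T/h=o(DT/h)$, so the bound is $(1+o(1))(h\ln m+DT/h)$.

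For the lower bounds, take a setup system with delay $1\le D'\le D$. Stations $1,\dots,m-1$ pay $1$ until they fail, and $0$ afterwards. Each fails independently with probability $p$ per step, and failures are observed. Station $0$ always pays $v$, where

$$v_0:=\frac{\gamma^{D'}}{1+(h-1)p}<v\le1 .$$

We claim that the controller never leaves station $0$. If it has not yet left, then $Q(x,0)\ge vh$. Naming another station earns nothing now and leads to a state $x'$. There $\gamma V^{\pi_0}(x')<vh$, and for every $i\ge1$,

$$\gamma V^{\pi_i}(x')\le\gamma\sum_{t\ge D'-1}\gamma^t(1-p)^t\le\frac{\gamma^{D'}}{1-\gamma(1-p)}=v_0h<vh .$$

This proves the claim, so $G_T=G_T^{\pi_0}=vT$.

With probability at least $q=1-(1-(1-p)^T)^{m-1}$, some other station survives to time $T$. Its base policy then earns at least $T-D'$. Letting $v$ decrease to $v_0$ gives

$$W\ge q\,\big((1-v_0)T-D'\big). \tag{8}$$

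*The asymptotic bound.* Put $\varepsilon=h\ln m/T+D/h$, so that $\varepsilon\to0$ and $h\to\infty$. Take $D'=D$ and $(1-p)^T=(\ln m)/(m-1)$. Then $q\ge1-1/m$ and $p=(1+o(1))(\ln m)/T$. Consequently

$$-\ln v_0=-D\ln\gamma+\ln(1+(h-1)p)=(1+o(1))\varepsilon .$$

Also $D\le\varepsilon h\le\varepsilon^2T/\ln m$. Inequality (8) now gives $W\ge(1-o(1))\varepsilon T$.

*The bound up to constants.* Take $(1-p)^T=1/m$, so that $q\ge1/2$. Put $\mu=\min\{T,h\ln m\}$, which exceeds $10$. Since $p\ge\frac12\min\{1,(\ln m)/T\}$, we have $(h-1)p\ge\mu/(4T)$, and hence $1-v_0\ge\mu/(5T)$. With $D'=1$, inequality (8) gives $W\ge\mu/20$.

If $T<4h$, then $\mu\ge T/6$ and we are done. Otherwise take $D'=\min\{D,\lfloor h\rfloor\}$. Then $1-v_0\ge1-\gamma^{D'}\ge D'/(2h)$, and (8) gives

$$W\ge\frac{D'T}{8h}\ge\frac1{16}\min\{T,DT/h\}.$$

The larger of the two lower bounds has the required order. **Q.E.D.**

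## APPENDIX B: A Lower Bound for All Controllers

**Proof of Theorem 4:** Put $n=\lfloor T/D\rfloor-1\ge T/(3D)$ and $J=\min\{n,\lfloor\log_2m\rfloor\}$. Use a setup system with delay $D$ whose stations are the strings in $\{0,1\}^J$.

Payoffs vanish outside the $n$ blocks $[jD,(j+1)D)$, for $1\le j\le n$. Divide these blocks into $J$ groups, each of size at least $\lfloor n/J\rfloor\ge n/(2J)$. At the start of each block, a fresh fair bit is revealed. In a block of group $g$, a station pays $1$ if its $g$th coordinate equals that bit, and $0$ otherwise.

The controller's reward at time $t$ is at most $c_t(u_{t-D})$, and $u_{t-D}$ is chosen before the relevant bit is revealed. Thus $EG_T\le nD/2$.

Every base policy completes its setup by time $D$. The best one agrees with the majority bit in each group, and so earns $nD/2+(D/2)\sum_g|S_g|$. Here $S_g$ is a sum of independent signs, one for each block of group $g$. Khintchine's inequality gives $E|S_g|\ge\sqrt{n/(4J)}$. The regret is therefore at least $(D/4)\sqrt{nJ}$, which implies the stated bound. **Q.E.D.**

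## APPENDIX C: The Other Forms of Parallel Rollout

**Proof of Theorem 5:** Write $T=2n$. Parts (a) and (b) use setup systems with delay $1$ and stations $0$ and $1$.

*(a)* Before time $n$, station $0$ pays $2/3$ and station $1$ pays $1$. From time $n$ on, station $1$ pays nothing and station $0$ pays $\zeta$, a fair bit revealed at time $n$.

Suppose that the controller is still at station $0$ at time $t<n$. Staying has score at least $S=\frac23(n-t)+\frac n2$. Naming station $1$ earns nothing immediately, and its score is at most $\max\{n-t,\ S-\frac23\}<S$. This includes $t=n-1$, since $\pi_1$ has value zero from time $n$ on.

The controller therefore stays throughout the first half, and $G_T\le\frac23n+\zeta n=G_T^{\pi_0}$. Since $G_T^{\pi_1}=n-1$, the regret is at least $\frac12(\frac n3-1)=T/12-1/2$.

*(b)* All payoffs vanish at even times. At time $2j+1$, station $0$ pays $1/2$ and station $1$ pays $1/2+d_j$. The sequence $d_j$ is deterministic and will satisfy $|d_j|<1/2$. Put $K=\lfloor H_s/2\rfloor\ge2$.

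At an odd time, the action affects only the immediate reward, so the controller repeats its previous action. At time $2j$, the score of action $u$ is

$$\max_{i\in\{0,1\}}\Big[\mathbf 1\{i=u\}\,c_{2j+1}(i)+\sum_{k=1}^{K-1}c_{2(j+k)+1}(i)\Big].$$

Payoffs at odd times are positive. Hence the controller chooses station $1$ if $\sum_{k<K}d_{j+k}>0$, and station $0$ if this sum is negative.

Let $s_j$ have period $K$ and pattern $-1,+1,-1,+1,\dots$, ending in $0$ when $K$ is odd. Any $K$ consecutive terms sum to zero. Set $e_j=0$ for $j\ge n$, and define the earlier terms backwards by

$$e_j=-\varepsilon s_j-\sum_{k=1}^{K-1}e_{j+k}.$$

These terms are proportional to $\varepsilon$, so we can choose $\varepsilon>0$ with $\sum_j|e_j|\le1/8$. Put $d_j=s_j/4+e_j$. Then $\sum_{k<K}d_{j+k}=-\varepsilon s_j$ for every $j<n$.

The controller thus chooses station $1$ when $s_j=-1$, and station $0$ when $s_j=1$. At least $n/3$ of the first $n$ terms equal $-1$. It follows that $G_T\le n/2-n/12+1/8$, whereas $G_T^{\pi_0}=n/2$. The regret is at least $T/24-1/8$.

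*(c)* Time is divided into rounds of two steps. In the first step, the controller chooses between a sure payment and a ticket. The sure payment is $3/4$, received in the second step. The ticket lets the controller guess, in the second step, a fair coin that has not yet been revealed, and pays $1$ for a correct guess.

Both base policies choose the sure payment. If they find themselves holding a ticket, one guesses heads and the other guesses tails. The controlled state affects only the current round, so the recovery constant is $1$.

On every trace, one of the two base policies guesses correctly, and their rewards in later rounds agree. Maximizing on each trace therefore values the ticket at $\gamma$ and the sure payment at $3\gamma/4$, apart from a common continuation value. The controller always takes the ticket and earns $1/2$ per round in expectation. Each base policy earns $3/4$ per round, so the regret is $T/8$. **Q.E.D.**
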